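# ON THE P-COMPLETENESS OF WELL-CONDITIONED LINEAR SYSTEMS WITH A POSITIVE SEMIDEFINITE UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton's method solves a linear system in polylog parallel time whenever the known vector is well attuned to the matrix. We show that, unless P = NC, no algorithm with polynomially many processors has this property when the unknown must be a positive semidefinite matrix and the relative error must be inverse-polynomial. Deciding solvability is P-complete under logarithmic-space reductions even if the condition number is at most 2, the data have $O(\log n)$ bits, and the system either has a polynomially conditioned positive definite solution or is inverse-polynomially far from solvable. Two further problems are shown to be P-complete. One is to recover a polynomially conditioned positive definite matrix, to inverse-polynomial relative error, from its off-diagonal entries and the diagonal of its inverse. The other is to compute the Goemans-Williamson bound of an unweighted graph within additive error 1.

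**Key words:** attunement number; condition number; Newton's method; parallel algorithms; P-completeness; semidefinite programming

## 1. Introduction

For linear equations, good conditioning makes a problem easy to parallelize. Pan and Reif [PR85] showed that Newton's method inverts an $n\times n$ matrix of polynomial condition number in $O(\log n)$ iterations, each consisting of matrix products. Hornick, Preparata, and Tiwari [HPT87] found that less is needed to solve $Ax=b$: it suffices that $b$ be well *attuned* to $A$. At inverse-polynomial error, this amounts to the existence of an approximate solution of polynomial norm (Lemma 4 below).

In this form attunement also makes sense when the unknown is confined to a convex cone, and one may ask whether it still guarantees a fast parallel solution. For the positive semidefinite cone, the known algorithms fall short. Interior-point methods use about $\sqrt n\log(1/\varepsilon)$ Newton iterations [NN94]. The algorithms of Luby and Nisan [LN93] and of Jain and Yao [JY11] for positive programs take time polylogarithmic in $n$ but polynomial in $1/\varepsilon$.

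The classical hardness results do not explain this. Linear programming is P-complete [DLR79], even approximately [S91], but in those reductions an error can double at every gate, so that the instances are exponentially ill-conditioned. The closest earlier work avoids the doubling at the price of a quasi-polynomial size. Fortnow and Lund [FL93] gave public-coin proofs for P with verifier space $O(\log^2 n/\log\log n)$, whose optimal strategies can be written as linear programs. Kalai, Raz, and Regev [KRR16] derived quasi-polynomial reductions to linear programming from no-signaling proofs. (The protocol of [GKR15] for P uses logarithmic work space, but its messages grow with the depth of the circuit and cannot be enumerated in a system of polynomial size.) We know of no earlier reduction that has both polynomial size and polynomial conditioning.

Informally, our system carries a short fingerprint of the whole state of a circuit from one gate to the next. To misreport an operand, a solution must pretend that the state is different, and a different state almost never has the same fingerprint. Errors then add instead of doubling. The difficulty is that a solution need not describe any actual state, so the reliability of the fingerprint must follow from polynomially many constraints. We take the fingerprint along a walk in an expander graph, and show that semidefiniteness is enough to carry out the spectral analysis of the walk.

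Formally, we call a promise or approximation problem P-complete if it is solvable in polynomial time and the circuit value problem reduces to it in logarithmic space. Our main results are that the following problems are P-complete:

(i) deciding, with an inverse-polynomial margin, whether a linear system of condition number at most 2 has a positive semidefinite solution (Theorem 2);

(ii) choosing the diagonal of a symmetric matrix, to inverse-polynomial relative error, so that its inverse is positive definite with unit diagonal (Theorem 3);

(iii) computing the semidefinite bound on the maximum cut of an unweighted graph within additive error 1 (Theorem 4).

Several ingredients are borrowed. Checking a computation by fingerprints goes back to Lipton [Li90]. Lemma 2 is the sum-check argument [LFKN92], with small parameters as in [FL93]. Amplification by expander walks is due to [AKS87], and our graph is generated by a small-bias set of the kind used in [AGHP92]. The unknowns are moment matrices in the sense of [La01]; such relaxations were applied to codes built from expander walks in [AJQST20].

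## 2. Our Reduction

A circuit has gates $t=1,\dots,N$. Gate $t$ has operands $\ell(t),r(t)\in\{0,\dots,t-1\}$ and a function $h_t:\{0,1\}^2\to\{0,1\}$, which is constant for an input gate. The values are
$$\xi_0=0,\qquad \xi_t=h_t(\xi_{\ell(t)},\xi_{r(t)}).$$
Deciding whether $\xi_N=1$ is P-complete under logarithmic-space reductions [L75]. We may assume $N\ge256$.

**Example:** Suppose each gate is the AND of two copies of its predecessor, and the input is 1. The usual encoding is $2x_t-1\le x_{t+1}\le x_t$. It is satisfied by $x_t=1-2^t\delta$, so an exponentially small input error $\delta$ can change the output to 0. Our reduction will tolerate an error of $N^{-6}$ in every equation at once.

**The state.** Let $m$ be the least integer with $m^m>N$. Then $m\ge5$ and $m^m\le emN$. Let $q$ be a prime with $m^3\le q\le2m^3$, let $\mathbb F$ be the field of $q$ elements, and put $k=8m+1$. Every quantity of the form $q^{O(m)}$ is polynomial in $N$.

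Let $\mathcal F$ be the set of polynomials in $m$ variables over $\mathbb F$ of degree less than $m$ in each variable. The base-$m$ digits of $t$ define a point $p_t$ of the grid $\{0,\dots,m-1\}^m\subset\mathbb F^m$. Let $L_t\in\mathcal F$ equal 1 at $p_t$ and 0 on the rest of the grid. The state after gate $t$ is
$$f_t=\sum_{i\le t}\xi_iL_i .$$
The reduction evaluates the polynomials $L_t$, but never the $f_t$.

**The fingerprint.** For $\alpha,\beta\in\mathbb F$ put $\gamma(\alpha,\beta)=\beta\,(1,\alpha,\dots,\alpha^{m-1})$. A *walk* $w$ of length $j$ is a point $v_1\in\mathbb F^m$ together with $j-1$ pairs $(\alpha_i,\beta_i)$. It visits the points $v_{i+1}=v_i+\gamma(\alpha_i,\beta_i)$. We write $f(w)=(f(v_1),\dots,f(v_j))$.

The index set $\mathcal I$ consists of a symbol $\emptyset$ and all pairs $(w,y)$, where $w$ has length $j$, $1\le j\le k$, and $y\in\mathbb F^j$. If $I=(w,y)$ has length at least 2, then $I^-$ is obtained by deleting its last step and last value.

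**The unknowns.** A *block* is a family of real symmetric matrices indexed by $\mathcal I\times\mathcal I$:

- one matrix $G$;
- a matrix $G_{v,c}$ for each $v\in\mathbb F^m$ and $c\in\mathbb F$;
- a matrix $G_{\Lambda,g}$ for each axis-parallel line $\Lambda\subset\mathbb F^m$ and each polynomial $g$ on $\Lambda$ of degree less than $m$.

The equations of a block are
$$\sum_cG_{v,c}=G\quad\text{for all }v,\qquad\qquad \sum_gG_{\Lambda,g}=G\quad\text{for all }\Lambda,\tag{1}$$
$$\sum_{g:\,g(v)=c}G_{\Lambda,g}=G_{v,c}\quad\text{for all }\Lambda,\ v\in\Lambda,\ c\in\mathbb F,\tag{2}$$
$$G[I,I']=G_{v,c}[I^-,I'^-].\tag{3}$$
Equation (3) is imposed whenever $I$ and $I'$ have the same length, at least 2, and both end at the point $v$ with the value $c$.

**The system.** There is one block, with superscript $(t,\pi)$, for each gate $t$ and each possible pair of operand values $\pi=(\pi_1,\pi_2)\in\{0,1\}^2$. The block asserts these values through the equations
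$$G^{t,\pi}_{p_{\ell(t)},\pi_1}=G^{t,\pi},\qquad G^{t,\pi}_{p_{r(t)},\pi_2}=G^{t,\pi}.\tag{4}$$
For $(w,y)$ of length $k$, write $z^{t,\pi}(w,y)=G^{t,\pi}[\emptyset,(w,y)]$. The remaining equations, imposed for all such $(w,y)$, initialize the fingerprint, update it, and forbid the output 0:
$$\sum_\pi z^{1,\pi}(w,y)=\begin{cases}1,&y=0,\\0,&y\ne0,\end{cases}\tag{5}$$
$$\sum_\pi z^{t+1,\pi}(w,y)=\sum_\pi z^{t,\pi}\big(w,\;y-h_t(\pi)L_t(w)\big)\qquad(1\le t<N),\tag{6}$$
$$z^{N,\pi}(w,y)=0\qquad\text{if }h_N(\pi)=0.\tag{7}$$

Every index above is a string of $O(m\log q+\log N)=O(\log N)$ bits. Each coefficient is determined by arithmetic in $\mathbb F$ on such strings; in particular, $L_t(v)$ is a product of $m$ univariate Lagrange polynomials. The system therefore has polynomial size and can be written down in logarithmic space.

A *$\delta$-solution* is an assignment in which every matrix is positive semidefinite with diagonal entries at most 1, and every scalar equation holds within $\delta$. All entries of a $\delta$-solution lie in $[-1,1]$.

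## 3. Analysis of a Single Block

In this section we show that a block which asserts a false value of $f$ gives almost no weight to the fingerprint of $f$.

We write $G(\psi)=\psi^TG\psi$, and $\mathbf E$ denotes a uniform average. If a matrix equation holds entrywise within $\delta$, the corresponding equation between quadratic forms holds within $\delta\|\psi\|_1^2$. We first record the expansion property of the walks.

**Lemma 1:** Let $G$ be positive semidefinite, and let $\psi_v$, $v\in\mathbb F^m$, be vectors with mean $\bar\psi$. If $\chi_v=\mathbf E_{\alpha,\beta}\,\psi_{v-\gamma(\alpha,\beta)}$, then
$$\mathbf E_v\,G(\chi_v-\bar\psi)\le m^{-4}\,\mathbf E_v\,G(\psi_v-\bar\psi).$$

**Proof:** The characters of $\mathbb F^m$ form an orthonormal eigenbasis for the averaging operator. Averaging first over $\beta$ shows that the character indexed by $u$ has eigenvalue
$$\Pr_\alpha\,[\,u_1+u_2\alpha+\dots+u_m\alpha^{m-1}=0\,].$$
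For $u\neq0$ this is at most $m/q\le m^{-2}$. Write $G=U^TU$ and apply Parseval's identity to each coordinate of $v\mapsto U(\psi_v-\bar\psi)$. □

For the rest of this section, fix a $\delta$-solution of (1)-(3) in which $G_{a,c}=G$ also holds within $\delta$, for some point $a$ and value $c$. Fix $f\in\mathcal F$ with $f(a)\ne c$. The next lemma spreads this single disagreement to most points.

**Lemma 2:** If $\|\psi\|_1\le1$, then $\ \mathbf E_v\,G_{v,f(v)}(\psi)\le G(\psi)/m+4m\delta$.

**Proof:** Put $\theta(v)=G_{v,f(v)}(\psi)$. Since $f(a)\ne c$, Equation (1) and semidefiniteness give
$$\theta(a)\le G(\psi)+\delta-G_{a,c}(\psi)\le2\delta .$$

Let $\Lambda$ be an axis-parallel line through a point $v$, and let $g^*$ be the restriction of $f$ to $\Lambda$. By (2), $G_{\Lambda,g^*}(\psi)\le\theta(v)+\delta$. Every other $g$ agrees with $f$ on at most a fraction $m^{-2}$ of $\Lambda$. Using (2) and then (1),
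$$\begin{aligned}\mathbf E_{v'\in\Lambda}\,\theta(v')&\le\sum_g\Pr_{v'\in\Lambda}[g(v')=f(v')]\;G_{\Lambda,g}(\psi)+\delta\\&\le G_{\Lambda,g^*}(\psi)+m^{-2}\big(G(\psi)+\delta\big)+\delta\\&\le\theta(v)+m^{-2}G(\psi)+3\delta .\end{aligned}$$
Start at $a$ and replace its $m$ coordinates, one after another, by uniformly random elements. The final point is uniform, so $\mathbf E_v\theta(v)\le G(\psi)/m+(3m+2)\delta$. □

A loss of $1/m$ per gate is too large for a circuit of $N$ gates. Sampling enough independent points would make $\mathcal I$ quasi-polynomial. The following lemma shows that the points of one walk suffice.

**Lemma 3:** If $\delta\le N^{-6}$, then, averaging over the walks of length $k$,
$$\big|\,\mathbf E_w\,G[\emptyset,(w,f(w))]\,\big|\le 2N^{-2}.$$

**Proof:** Let $e_I$ be the coordinate vector of $I\in\mathcal I$. Let $\psi_v^{(j)}$ be the average of $e_{(w,f(w))}$ over the walks $w$ of length $j$ that end at $v$. Define
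$$\bar\psi^{(j)}=\mathbf E_v\,\psi^{(j)}_v,\qquad Q_j=\mathbf E_v\,G(\psi_v^{(j)}).$$
All these vectors have 1-norm 1, so $Q_1\le1$.

Fix $j<k$, drop the superscript $j$, and define $\chi_v$ as in Lemma 1. Consider a random walk of length $j+1$ ending at $v$. Its last pair $(\alpha,\beta)$ is uniform. Given this pair, the rest is uniform among the walks of length $j$ ending at $v-\gamma(\alpha,\beta)$. Averaging (3) over two independent such walks therefore gives
$$G(\psi_v^{(j+1)})\le G_{v,f(v)}(\chi_v)+\delta .\tag{8}$$
Since $G_{v,f(v)}$ is positive semidefinite,
$$G_{v,f(v)}(\chi_v)\le2\,G_{v,f(v)}(\bar\psi)+2\,G_{v,f(v)}(\chi_v-\bar\psi).\tag{9}$$

The vector $\bar\psi$ does not depend on $v$, so Lemma 2 bounds the average of the first term. For the second term, (1) and $\|\chi_v-\bar\psi\|_1\le2$ give
$$G_{v,f(v)}(\chi_v-\bar\psi)\le G(\chi_v-\bar\psi)+4\delta,$$
and Lemma 1 applies. Averaging (8) and (9) over $v$, we obtain
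$$Q_{j+1}\le\frac2m\,G(\bar\psi)+\frac2{m^4}\,\mathbf E_v\,G(\psi_v-\bar\psi)+(8m+9)\delta .$$
Now $Q_j=G(\bar\psi)+\mathbf E_v\,G(\psi_v-\bar\psi)$, so
$$Q_{j+1}\le\frac2m\,Q_j+10m\delta .$$
Because $m\ge5$ and $k-1=8m$,
$$Q_k\le(2/m)^{8m}+20m\delta\le m^{-4m}+N^{-4}\le2N^{-4}.$$

The average in the lemma equals $e_\emptyset^TG\bar\psi^{(k)}$. By the Cauchy-Schwarz inequality, its square is at most $G[\emptyset,\emptyset]\,G(\bar\psi^{(k)})\le Q_k$. □

## 4. Analysis of the Accumulation of Error

We now follow the fingerprint through the circuit. By Lemma 3, each gate can divert only $O(N^{-2})$ of its weight.

**Theorem 1:** If $\xi_N=1$, the system (1)-(7) has a 0-solution. If $\xi_N=0$, it has no $N^{-6}$-solution.

**Proof:** Let $\pi^*_t=(\xi_{\ell(t)},\xi_{r(t)})$ be the true operand values of gate $t$.

Suppose $\xi_N=1$. For $f\in\mathcal F$, define $\phi\in\{0,1\}^{\mathcal I}$ by $\phi_\emptyset=1$, and $\phi_{(w,y)}=1$ exactly when $f(w)=y$. The *block of $f$* has $G=\phi\phi^T$. Its matrix $G_{v,c}$ equals $G$ if $f(v)=c$, its matrix $G_{\Lambda,g}$ equals $G$ if $f$ restricts to $g$, and its other matrices are zero. This block satisfies (1)-(3).

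Let block $(t,\pi_t^*)$ be the block of $f_{t-1}$, and let all other blocks be zero. Equation (4) holds because $f_{t-1}(p_i)=\xi_i$ for $i<t$. Equations (5) and (6) hold because $f_0=0$ and $f_t=f_{t-1}+h_t(\pi_t^*)L_t$. Equation (7) holds because $h_N(\pi_N^*)=1$.

Now suppose that $\xi_N=0$ and that a $\delta$-solution exists with $\delta=N^{-6}$. Put $\eta=2N^{-2}$, and define
$$R^{t,\pi}(f)=\mathbf E_w\,z^{t,\pi}(w,f(w)),\qquad R_t=\sum_\pi R^{t,\pi}(f_{t-1}).$$
If $\pi\ne\pi_t^*$ and $f$ takes the true values at $p_{\ell(t)}$ and $p_{r(t)}$, then one of the assertions (4) is false for $f$. Lemma 3 then gives $|R^{t,\pi}(f)|\le\eta$. This applies to $f=f_{t-1}$ and also to $f=f_t-h_t(\pi)L_t$, since $L_t$ vanishes at both points.

Set $y=f_t(w)$ in (6) and average over $w$:
$$\begin{aligned}R_{t+1}&\ge\sum_\pi R^{t,\pi}\big(f_t-h_t(\pi)L_t\big)-\delta\\&\ge R^{t,\pi_t^*}(f_{t-1})-3\eta-\delta\\&\ge R_t-6\eta-\delta .\end{aligned}$$
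Equation (5) gives $R_1\ge1-\delta$. Hence $R_N\ge1-N(6\eta+\delta)>1/2$. But $h_N(\pi_N^*)=0$, so (7) gives $R_N\le\delta+3\eta<1/2$, a contradiction. □

## 5. Analysis of Attuned Systems

We first make precise the description of attunement used in the Introduction. Let $A$ have $d$ columns, and put $\alpha=\|A^TA\|_\infty^{-1}$, so that $d^{-1/2}\le\alpha\|A\|_2^2\le1$. By Lemma 1 of [HPT87], the $l$-th Newton iterate $x_l$ is obtained from $b$ by multiplying the component at each nonzero singular value $\sigma$ by $\sigma^{-1}[1-(1-\alpha\sigma^2)^{2^l}]$. Its relative error is
$$e_l=\|(I-\alpha AA^T)^{2^l}b\|_2\,/\,\|b\|_2 .$$
The attunement number $a(A,b,\varepsilon)$ is the least $l$ with $e_l\le\varepsilon$.

**Lemma 4:** For every $l$, $\|A\|_2\|x_l\|_2\le2^{l/2}\|b\|_2$. Conversely, if $\|b-Ax\|_2\le\varepsilon\|b\|_2$ and $\|A\|_2\|x\|_2\le R\|b\|_2$ for some $x$, then $e_l\le\varepsilon+R\,d^{1/4}2^{-l/2}$.

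**Proof:** The first claim follows from
$$1-(1-\alpha\sigma^2)^{2^l}\le\min\{1,2^l\alpha\sigma^2\}\le(2^l\alpha)^{1/2}\sigma .$$
For the second, write $b=(b-Ax)+Ax$ and use $\sigma(1-\alpha\sigma^2)^{2^l}\le(2^l\alpha)^{-1/2}$. □

Thus, for inverse-polynomial $\varepsilon$ and up to a factor 2 in $\varepsilon$, the attunement number is logarithmic exactly when an approximate solution with polynomial $R$ exists. We call a system with a semidefinite unknown *well-attuned* if it has such a solution that is positive semidefinite.

To obtain hard systems of a simple form, let $\mathcal E$ be the set of $n\times n$ positive semidefinite matrices with unit diagonal. Put $\langle S,X\rangle=\sum_{i,j}S_{ij}X_{ij}$ and
$$\mu(S)=\min_{X\in\mathcal E}\,\langle S,X\rangle .$$

**Lemma 5:** From a circuit one can compute, in logarithmic space, a nonzero symmetric $n\times n$ matrix $S$ with zero diagonal and even integer entries, and an integer $\tau\ge8n$, such that
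$$\mu(S)=-\tau\ \text{ if }\xi_N=1,\qquad\mu(S)\ge-\tau+8n\ \text{ if }\xi_N=0.$$
The entries of $S$ and the number $\tau$ are bounded by a fixed polynomial in $n$.

**Proof:** (see Appendix A)

We can now prove the main result. Symmetric matrices carry the Frobenius norm, and $\kappa$ denotes the condition number.

**Theorem 2:** There is a constant $c$ for which the following problem is P-complete. The input is a system $\mathcal A(X)=b$ of $n+1$ independent linear equations in a symmetric $n\times n$ matrix $X$, with rational data of at most $c\log n$ bits each and $\kappa(\mathcal A)\le2$. One must decide between two cases, one of which is promised to hold:

(a) there is a solution with all eigenvalues in $[n^{-c},n]$ and with $\|\mathcal A\|_2\|X\|_F\le\sqrt n\,\|b\|_2$;

(b) $\|b-\mathcal A(X)\|_2>n^{-c}\|b\|_2$ for every positive semidefinite $X$.

**Proof:** The ellipsoid method [GLS88] minimizes the residual over $\{0\preceq X\preceq nI\}$ to the required accuracy in polynomial time.

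For hardness, take $S$ and $\tau$ from Lemma 5, put $s=\lceil\|S\|_F\rceil\ge2$, and consider
$$X_{ii}=1\quad(1\le i\le n),\qquad\langle S,X\rangle/s=(4n-\tau)/s .$$
The rows of this system are orthogonal and have norms in $[1/2,1]$. Hence $\kappa(\mathcal A)\le2$ and $\|\mathcal A\|_2=1$.

If $\xi_N=1$, let $X_0$ attain $\mu(S)$, and put $\theta=4n/\tau$. Then $X=(1-\theta)X_0+\theta I$ is a solution. Its eigenvalues lie in $[\theta,n]$, and $\|X\|_F\le n\le\sqrt n\|b\|_2$.

If $\xi_N=0$, suppose a positive semidefinite $X$ has residual at most $1/s$. The matrix $\hat X$ with entries $X_{ij}/\sqrt{X_{ii}X_{jj}}$ lies in $\mathcal E$, and
$$|\hat X_{ij}-X_{ij}|=|\hat X_{ij}|\,\big|1-\sqrt{X_{ii}X_{jj}}\big|\le1/s .$$
Since $\sum_{i,j}|S_{ij}|\le ns$, we get $\langle S,\hat X\rangle\le(4n-\tau)+1+n$. This contradicts Lemma 5. Finally, $s$, $\tau$, and $\|b\|_2$ are polynomially bounded. □

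In case (a) the system is well-attuned. A proposed rational solution can be checked in NC, because semidefiniteness can be read from the characteristic polynomial [C76]. A polylog-time solver for well-attuned semidefinite systems, with polynomially many processors and relative error $n^{-c}$, would therefore imply P = NC.

The hardness extends to a problem very close to matrix inversion. Given a symmetric $S$ with zero diagonal, consider the $n$ equations
$$\big[(S+D)^{-1}\big]_{ii}=1\quad(1\le i\le n),\qquad S+D\succ0,\tag{10}$$
in the $n$ entries of a diagonal matrix $D$. One Newton step for (10) consists of two matrix inversions.

**Theorem 3:** Let $S$ have integer entries of absolute value at most $n^c$. Then (10) has a unique solution $D$. At this solution, both $S+D$ and the Jacobian of (10) have condition number polynomial in $n$. For a sufficiently large constant $c$, computing every entry of $D$ within additive error 1 is P-complete.

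**Proof:** Existence and uniqueness follow from the usual maximum-determinant argument (compare [D72]). The strictly concave function $\ln\det X-\langle S,X\rangle$ has a unique maximizer on $\mathcal E$. This maximizer is positive definite, and it is characterized by the condition that $X^{-1}-S$ be diagonal.

Put $M=X^{-1}=S+D$. Then
$$n=\langle M,X\rangle=\langle S,X\rangle+\operatorname{tr}D,$$
while $0\le\langle M,X'\rangle=\langle S,X'\rangle+\operatorname{tr}D$ for all $X'\in\mathcal E$. Therefore
$$-\mu(S)\le\operatorname{tr}D\le n-\mu(S).\tag{11}$$

It follows that $\|M\|_2\le\operatorname{tr}D\le n+n^{c+2}$, and also $\|M^{-1}\|_2\le\operatorname{tr}X=n$. The Jacobian has entries $-X_{ij}^2$. It is a principal submatrix of $-X\otimes X$, so its condition number is at most $\kappa(M)^2$.

The solution minimizes $\operatorname{tr}D-\ln\det(S+D)$ over the region $I/(2n)\preceq S+D\preceq2(n+n^{c+2})I$. By the same submatrix argument, the Hessian is bounded above and below on this region by polynomial and inverse-polynomial multiples of $I$. The ellipsoid method therefore approximates $D$ in polynomial time.

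For hardness, take $S$ from Lemma 5. The approximate entries give $\operatorname{tr}D$ within $n$. By (11), their sum is at least $\tau-n$ if $\xi_N=1$, and at most $\tau-6n$ if $\xi_N=0$. □

Our last problem has no numerical data at all. For a graph $\Gamma$ with edge set $E$, the bound of Goemans and Williamson [GW95] on the maximum cut is
$$\operatorname{GW}(\Gamma)=\max_{X\in\mathcal E}\ \sum_{\{i,j\}\in E}\frac{1-X_{ij}}2 .$$

**Theorem 4:** Computing $\operatorname{GW}(\Gamma)$ within additive error 1 is P-complete for simple unweighted graphs.

**Proof:** (see Appendix B)

Because the reductions have polynomial size, they also bear on running times larger than polylogarithmic. If any of the problems in Theorems 2-4 can be solved in time $n^{o(1)}$ with polynomially many processors, then so can every problem in P.

The exponents in the reductions are large, and we have not tried to reduce them. Our proof does not settle the case in which the unknown is a nonnegative vector. It applies quadratic forms to the vectors $\chi_v-\bar\psi$, which have entries of both signs, and entrywise nonnegativity does not justify that step.

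## Appendix A

**Proof of Lemma 5:** A matrix lies in $\mathcal E$ exactly when it is the Gram matrix of unit vectors. We translate the system of Theorem 1 into conditions on such vectors.

*Step 1: linear equations in inner products.* Give each row $i$ of each unknown matrix two unit vectors $u_i,u_i'$, called *original* vectors. Interpret entry $(i,j)$ of that matrix as $\frac14\langle u_i+u_i',u_j+u_j'\rangle$. Every vector of norm at most 1 is the midpoint of two unit vectors in a larger space. The matrices obtained are therefore exactly the positive semidefinite ones with diagonal at most 1.

Multiply each scalar equation by 8, and replace the constant 1 by $\langle u,u\rangle$ for an original vector $u$. The equation takes the form
$$\sum_{j=1}^J\epsilon_j\langle a_j,b_j\rangle=0,\qquad\epsilon_j=\pm1,\tag{12}$$
with original vectors $a_j,b_j$ and with $J$ even. By adding cancelling pairs of terms, we arrange that all equations have the same number $J=2\rho^2$ of terms, where $\rho$ is a polynomially bounded integer.

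*Step 2: norm conditions.* For each term of each equation, introduce two new unit vectors $a_j',b_j'$, called *copies*. Impose the conditions
$$\|3u+4u'\|=5,\tag{13}$$
$$\|a_j+b_j+a_j'-b_j'\|=2,\tag{14}$$
$$\Big\|\sum_{j=1}^J(a_j'+\epsilon_jb_j')\Big\|=2\rho.\tag{15}$$
Condition (13) is imposed whenever $u$ is a copy and $u'$ is either an original vector or a copy belonging to another term. Condition (14) is imposed for each term, and (15) for each equation.

If the equations (12) hold, place each pair of copies in a new plane orthogonal to everything else, with $\langle a_j',b_j'\rangle=\langle a_j,b_j\rangle$. Then (13)-(15) hold.

Conversely, suppose (13)-(15) hold within $\zeta\le1$. A norm within $\zeta$ of $r$ has its square within $(2r+1)\zeta$ of $r^2$. Thus (13) gives $24|\langle u,u'\rangle|\le11\zeta$, so $|\langle u,u'\rangle|\le\zeta/2$. Expanding the squares of (14) and (15) now gives
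$$2\,\big|\langle a_j,b_j\rangle-\langle a_j',b_j'\rangle\big|\le5\zeta+4\zeta,$$
$$2\,\Big|\sum_j\epsilon_j\langle a_j',b_j'\rangle\Big|\le(4\rho+1)\zeta+2J^2\zeta\le4J^2\zeta .$$
Hence (12) holds within $5J\zeta+2J^2\zeta\le8J^2\zeta$, and the original vectors define a $J^2\zeta$-solution. We choose $\zeta=N^{-6}J^{-2}$. By Theorem 1, if $\xi_N=0$, some norm condition must fail by more than $\zeta$.

*Step 3: one objective.* Each condition has the form $\|z\|=r$, where $z$ is an integer combination of unit vectors and $r$ is a positive integer. Give it a new unit vector $u_z$, and let
$$\Phi=\sum\|z-r\,u_z\|^2 .$$
The minimum of a summand over $u_z$ is $(\|z\|-r)^2$. Therefore $\min\Phi=0$ if $\xi_N=1$, and $\min\Phi\ge\zeta^2$ if $\xi_N=0$.

Let $n$ be the total number of unit vectors, so that $n\ge N$ and $n\ge J$. If $X$ is their Gram matrix, then $\Phi=\langle C,X\rangle$ for a positive semidefinite, nondiagonal integer matrix $C$ with polynomially bounded entries. Put
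$$K=8n\zeta^{-2},\qquad S=K(C-\operatorname{diag}C),\qquad\tau=K\operatorname{tr}C .$$
Then $\langle S,X\rangle=K\Phi-\tau$ on $\mathcal E$, which gives the two cases of the lemma. All the numbers involved have $O(\log N)$ bits and can be computed in logarithmic space. □

## Appendix B

**Proof of Theorem 4:** The ellipsoid method gives membership in P. If $H$ is the adjacency matrix of $\Gamma$, then $\operatorname{GW}(\Gamma)=|E|/2-\mu(H)/4$. We convert the matrix $S$ of Lemma 5 into an adjacency matrix in two steps.

*Step 1: removing signs.* Let $\sigma=\max|S_{ij}|$ and $K'=n^2\sigma^2$. For unit vectors $u_i,\bar u_i$, $1\le i\le n$, consider
$$\sum_{S_{ij}>0}S_{ij}\langle u_i,u_j\rangle+\sum_{S_{ij}<0}|S_{ij}|\langle u_i,\bar u_j\rangle+2K'\sum_j\langle u_j,\bar u_j\rangle,\tag{16}$$
where the first two sums range over ordered pairs. Since the entries of $S$ are even, (16) is the objective of a symmetric nonnegative integer matrix $W$ of order $2n$ with zero diagonal.

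Taking $\bar u_j=-u_j$ shows that $\mu(W)\le\mu(S)-2nK'$. In general, put $d_j=\|u_j+\bar u_j\|$. Then (16) is at least
$$\mu(S)-2nK'+\sum_j(K'd_j^2-n\sigma d_j)\ \ge\ \mu(S)-2nK'-n/4 .$$
So the values of $\mu(W)$ for $\xi_N=1$ and for $\xi_N=0$ lie on opposite sides of a known interval of length $7n$.

*Step 2: removing weights.* As in [CST01], we replace weighted edges by quasi-random bipartite graphs. Let $\Omega=\sum_{i,j}W_{ij}$, and choose a prime $p$ with $\Omega^2<p\le2\Omega^2$. The vertices of $\Gamma$ are the triples $(i,x,y)$ with $1\le i\le2n$ and $x,y\in\mathbb F_p$. Join $(i,x,y)$ to $(j,x',y')$ when
$$y+y'-xx'\in\{1,\dots,W_{ij}\}.$$
This graph is simple.

For fixed $e\in\mathbb F_p$, let $B_e$ be the symmetric $p^2\times p^2$ incidence matrix of the relation $y+y'-xx'=e$. Each row has $p$ ones. Two distinct rows have one common 1 if their $x$-coordinates differ, and none otherwise. Writing $\mathbf 1_d$ for the $d\times d$ all-ones matrix, we get
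$$B_e^2=pI+\mathbf 1_{p^2}-I_p\otimes\mathbf 1_p,\qquad\text{whence}\qquad\|B_e-\mathbf 1_{p^2}/p\|_2\le\sqrt p .$$

Assign unit vectors to the vertices, with Gram matrix $X$, and let $\hat u_i$ be the mean of the $p^2$ vectors with first index $i$. Block $(i,j)$ of $H$ is a sum of $W_{ij}$ matrices $B_e$. Therefore
$$\Big|\langle H,X\rangle-p^3\sum_{i,j}W_{ij}\langle\hat u_i,\hat u_j\rangle\Big|\le\Omega\,p^{5/2}\le p^3 .$$
Adding mutually orthogonal components extends the $\hat u_i$ to unit vectors without changing $\langle\hat u_i,\hat u_j\rangle$ for $i\ne j$. Conversely, every family of unit vectors occurs as such a family of means. Hence
$$|\mu(H)-p^3\mu(W)|\le p^3 .$$

The values of $\operatorname{GW}(\Gamma)$ in the two cases thus lie on opposite sides of a known interval of length $(7n-2)p^3/4>2$. The graph and the interval are computable in logarithmic space. □
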